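# Uniqueness of Stochastic Prediction Equilibria without Bounded Densities, and a Sharp Noise Threshold for Instantaneous Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic prediction equilibrium, travellers choose their next road according to randomly perturbed cost predictions. Graf, Harks and Markl obtain uniqueness of this equilibrium when, among other assumptions, the predictions are uniformly Lipschitz and their differences have bounded densities. We prove a more general existence and uniqueness theorem for causal, tie-free predictions and locally bounded, uniformly strictly causal edge loadings. It requires an Osgood condition only for those route comparisons that cannot be resolved node by node.

For noisy instantaneous travel times in queueing networks with positive free-flow times, every tie-free noise yields a unique equilibrium if the network is acyclic, or if it has a single destination and the noise is small. On arbitrary such networks, independent errors with densities in $L^{3/2}$ suffice, and the exponent $3/2$ cannot be lowered. For i.i.d. errors with a symmetric unimodal density of bounded support, we give a necessary and sufficient condition for uniqueness on all such networks. Finally, we construct multi-commodity networks with constant inflows whose unique equilibria do not converge as the noise vanishes. This answers a question of Graf, Harks and Markl.

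## 1. Introduction

Drivers react to predicted travel times, and their reactions change the congestion on which the next predictions rest. A model of this loop gives a definite forecast only if its equilibrium is unique. With exact predictions uniqueness fails, because drivers can split arbitrarily between equally good routes. Random prediction errors remove such ties.

Graf, Harks and Markl [GHM24] formalise this idea as the *stochastic prediction equilibrium* (SPE). Their main theorem on SPE [GHM24, Theorem 5.14(iii)] states that exactly one SPE exists under four assumptions:

- The edge loading is locally bounded, essentially bounded and uniformly strictly causal.
- The network inflow rates are locally essentially bounded.
- The predictors are causal and Lipschitz in the $L^1$-norm of the flow, with one constant for almost all realisations.
- The differences of predicted path costs have densities with a common bound.

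Their principal example is the *stochastic instantaneous dynamic equilibrium* (stochastic IDE), in which drivers observe the current edge travel times with additive errors.

A bounded density is much more than is needed to exclude ties. We ask how much regularity of the noise uniqueness really requires, and where in the network it is required.

### 1.1. Our Contribution

A switch between two routes changes the queues on their first edges in a way that discourages further switching. We show that this effect controls the queues at a node with a constant that is independent of the noise (Lemma 3.2). Regularity of the noise is therefore needed only to break cycles of influence between different nodes. Below, a *queueing network* consists of Vickrey or affine volume-delay edges with positive free-flow times.

1. We prove existence and uniqueness of SPE under a *feedback condition* (Theorem 3.3). The result contains [GHM24, Theorem 5.14(iii)]. It needs no essential bound on inflows or outflows, and it allows an Osgood modulus in place of bounded densities. With bounded densities, it allows random Lipschitz constants with an exponential moment (Corollary 4.1).

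2. In queueing networks, the stochastic IDE is unique for *every* tie-free noise, possibly correlated or singular, if the network is acyclic. The same holds if there is one destination and the noise is small. On all queueing networks it is unique for independent errors with densities in weak $L^{3/2}$ (Theorem 4.3). Under bounded densities we also allow Vickrey edges with zero free-flow time, provided they form no cycle (Proposition 4.4).

3. The noise condition is sharp. Let the errors be i.i.d. with a symmetric unimodal density of bounded support. Then the stochastic IDE is unique in all queueing networks if and only if
$$\int_0^1\frac{dy}{\mathbb P(|\varepsilon_1+\varepsilon_2+\varepsilon_3|\le y)}=\infty$$
(Theorem 5.1). In particular, no exponent below $3/2$ suffices.

4. It is asked in [GHM24, Section 6] whether stochastic IDE converge as the support of the errors shrinks to zero, which would select a canonical deterministic equilibrium. In multi-commodity networks the answer is no, even for constant inflow rates and i.i.d. uniform errors (Theorem 5.4).

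Section 2 describes the model and Section 3 proves the main theorem. Section 4 applies it, and Section 5 contains the two counterexamples.

### 1.2. Related Work

**Stochastic route choice.** Static stochastic user equilibria go back to Daganzo and Sheffi [DS77]. In continuous time, Bayen et al. [BKPS19] study uniqueness for Lipschitz routing operators by a contraction argument, which [GHM24] adapts to abstract edge loadings. Garjani et al. [GCJM26] study uniqueness and stability of rest points under logit routing, also with Lipschitz data. Our model is that of [GHM24]. We do not use its abstract uniqueness theorem, for the reason given in Appendix A.

**Deterministic route choice.** Graf, Harks and Sering [GHS20] and Graf and Harks [GH23] construct single-destination instantaneous equilibria on short intervals, treating the nodes in order of their distance to the destination. We borrow this ordering. Olver, Sering and Vargas Koch [OSV21] prove uniqueness of arrival times for single-commodity equilibria with perfect foresight and constant inflow. Perfect foresight is not causal and lies outside our scope.

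**Differential equations.** We use the classical uniqueness argument of Osgood [Osg98] and Bihari [Bih56]. The polyhedral Lyapunov function in Lemma 3.2 is in the spirit of the work of Dupuis and Ishii [DI91] on the Skorokhod problem. Drivas and Mailybaev [DM21] showed by scaling that regularised solutions of a singular differential equation can fail to converge when they spiral out of the singularity. Theorem 5.4 realises this mechanism in a traffic network.

## 2. Model

Fix $\bar p\in(1,\infty)$. Let $\mathcal F$ be the set of non-negative functions in $L^{\bar p}_{\rm loc}(\mathbb R)$ that vanish at negative times. The norm of a vector of functions is the largest norm of an entry. We write $\lambda$ for Lebesgue measure and set $\max\emptyset=0$.

We are given a finite directed graph $G=(V,E)$, possibly with parallel edges, and a finite set $I$ of commodities. The edges leaving and entering $v$ form the sets $\delta^+(v)$ and $\delta^-(v)$. Commodity $i$ has a destination $t_i$ and inflow rates $u_{v,i}\in\mathcal F$. We denote the set of simple $v$-$t_i$-paths by $\mathcal P_{v,i}$ and the first edge of a path $p$ by $p_1$.

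If some node cannot reach $t_i$, we follow [GHM24, footnote 1]: commodity $i$ has no network inflow there, and no edge releases a commodity that has never entered it.

### 2.1. Physical Flow Model

An *edge loading operator* is a map $\Phi:\mathcal F^{E\times I}\to\mathcal F^{E\times I}$. By a *flow* we always mean a pair $f=(f^+,f^-)$ of edge inflow and outflow rates with $f^-=\Phi(f^+)$. We put
$$f_e^\pm=\sum_i f^\pm_{e,i},\qquad b_{v,i}(f)=u_{v,i}+\sum_{e\in\delta^-(v)}f^-_{e,i}.$$
Two flows *coincide until* $T$ if their inflows agree almost everywhere on $[0,T)$. To *truncate* a flow at $T$ is to set its inflows to zero from $T$ on and to recompute its outflows.

**Definition 2.1.** The operator $\Phi$ is *locally bounded* if $\sup_f\|\mathbf 1_{[0,T]}f^-\|_{\bar p}<\infty$ for all $T<\infty$. It is *uniformly strictly causal* if for every flow $h$ and every $T\ge0$ there is an $\alpha>0$ such that all flows coinciding with $h$ until $T$ have the same outflows until $T+\alpha$.

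A *queueing edge* has a capacity $\nu_e>0$, a free-flow time $c_e^0$ and the travel time $c_e(\theta,f)=c_e^0+z_e(\theta,f)/\nu_e$. Flow entering at time $\theta$ leaves at time $\theta+c_e(\theta,f)$. There are two types:

- On a *Vickrey edge*, $z_e(\theta,f)=\max_{0\le s\le\theta}\int_s^\theta(f_e^+-\nu_e)\,d\lambda$ is the queue length.
- On an *affine volume-delay edge*, $z_e(\theta,f)=\int_0^\theta(f_e^+-f_e^-)\,d\lambda$ is the flow volume.

In both cases $f_e^-\le\nu_e$, and the inflow until $T$ determines the outflow until $T+c_e^0$ (see [GHM24, Section 4.1]). In a *queueing network*, all edges are queueing edges and $c_{\min}:=\min_e c_e^0>0$. Its operator $\Phi$ thus has both properties of Definition 2.1.

Let $e$ be a Vickrey edge, or a volume-delay edge on which the flows $f$ and $g$ have equal outflows until $\theta$. Then
$$|z_e(\theta,f)-z_e(\theta,g)|\le 2\max_{s\le\theta}\Big|\int_0^s(f_e^+-g_e^+)\,d\lambda\Big|.\tag{1}$$
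Moreover, for almost all $s\le\theta$,
$$z_e(s,f)>z_e(s,g)\quad\Longrightarrow\quad z_e'(s,f)-z_e'(s,g)\le f_e^+(s)-g_e^+(s).\tag{2}$$
For a Vickrey edge, (2) holds because $z_e'\ge f_e^+-\nu_e$, with equality when $z_e>0$. The other cases follow directly from the formulas for $z_e$.

### 2.2. Behavioural Model

Commodity $i$ draws a *predictor* $\hat C$ according to a probability measure $\mathbb P_i$. The predictor assigns a cost $\hat C_p(\theta,f)$ to every path $p$. For fixed $f$, this cost is jointly measurable in $(\hat C,\theta)$. Put $Z_{p,q}=\hat C_p-\hat C_q$.

The predictors are *causal* if $\hat C(\theta,f)=\hat C(\theta,g)$ almost surely, for almost all $\theta<T$, whenever $f$ and $g$ coincide until $T$. They are *tie-free* if $\mathbb P_i(Z_{p,q}(\theta,f)=0)=0$ for all flows $f$, all distinct $p,q\in\mathcal P_{v,i}$ and almost all $\theta$.

A path in $\mathcal P_{v,i}$ is *optimal for* $(\theta,f)$ if it minimises $\hat C_p(\theta,f)$ over $\mathcal P_{v,i}$. For tie-free predictors and $e\in\delta^+(v)$, let $r_{e,i}(f)(\theta)$ be the $\mathbb P_i$-probability that the optimal path starts with $e$. It is zero if $v=t_i$ or $\mathcal P_{v,i}=\emptyset$.

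**Definition 2.2.** A flow $f$ is an *SPE until* $T\in[0,\infty]$ if
$$f^+_{e,i}=r_{e,i}(f)\,b_{v,i}(f)\quad\text{a.e. on }[0,T),\quad\text{for all }v\in V,\ e\in\delta^+(v),\ i\in I.\tag{3}$$
If no horizon is named, it is $\infty$.

For tie-free predictors this agrees with [GHM24, Definition 5.1], by [GHM24, Proposition 5.10]. A *stochastic IDE* is an SPE for the predictors
$$\hat C_p(\theta,f)=\sum_{e\in p}\big(c_e(\theta,f)+\varepsilon_{e,i}\big),$$
where $(\varepsilon_{e,i})_e$ is a random vector. We write $\varepsilon_i(p)=\sum_{e\in p}\varepsilon_{e,i}$. We call the errors *tie-free* if $\varepsilon_i(p)-\varepsilon_i(q)$ has no atoms for distinct $p,q\in\mathcal P_{v,i}$. The predictors are then causal and tie-free.

## 3. Existence and Uniqueness

In this section, $\Phi$ is uniformly strictly causal. We extend an equilibrium over intervals so short that the node inflows are known in advance.

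Let $h$ be an SPE until $T<\infty$, let $\alpha$ be as in Definition 2.1 and put $J=[T,T+\alpha]$. All flows coinciding with $h$ until $T$ have the same node inflows $b_{v,i}$ on $J$. The *window* $\mathcal X$ consists of those among them whose inflows vanish after $J$ and satisfy $f^+_{e,i}\le b_{v,i}$ on $J$ for all $v$, $i$ and $e\in\delta^+(v)$. We put $b=\sum_{v,i}b_{v,i}$.

Let $W$ be a set of nodes whose outgoing edges are all queueing edges. For $f,g\in\mathcal X$ and $\theta\in J$, define
$$\Delta_v(\theta;f,g)=\begin{cases}\displaystyle\max_{e\in\delta^+(v)}\ \max_{T\le s\le\theta}|c_e(s,f)-c_e(s,g)|,&v\in W,\\[2mm] \displaystyle\sum_{e\in\delta^+(v)}\sum_i\int_T^\theta|f^+_{e,i}-g^+_{e,i}|\,d\lambda,&v\notin W.\end{cases}$$
These are pseudometrics on $\mathcal X$, and they are continuous and non-decreasing in $\theta$. We write $\Delta=\max_v\Delta_v$ and, given a strict linear order $\prec$ on $V$, $\Delta_{\prec v}=\max_{w\prec v}\Delta_w$.

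A *comparison at* $v$ is a triple $(i,p,q)$ with $p,q\in\mathcal P_{v,i}$ and $p_1\ne q_1$. Its *switching event* $\mathcal S_{p,q}(\theta;f,g)$ is the event that $p$ is optimal for $(\theta,f)$ and $q$ is optimal for $(\theta,g)$. On this event,
$$Z_{p,q}(\theta,f)\le0\le Z_{p,q}(\theta,g).\tag{4}$$
An *Osgood modulus* is a continuous non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and satisfies $\int_0^1dx/\omega(x)=\infty$. Examples are $x$ and $x\log(\mathrm e+1/x)$.

**Definition 3.1.** The *feedback condition* holds if, for every SPE until a finite time, one can choose a window $\mathcal X$, a set $W$, an order $\prec$, a constant $L\ge 0$ and an Osgood modulus $\omega$ such that each comparison $(i,p,q)$, at each node $v$, is of one of two types.

- It is *soft* if, for all $f,g\in\mathcal X$ and almost all $\theta\in J$,
$$\mathbb P_i\big(\mathcal S_{p,q}(\theta;f,g)\big)\le\omega\big(\Delta(\theta;f,g)\big).$$
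- It is *ordered* if $v\in W$ and the remainder $D=Z_{p,q}-c_{p_1}+c_{q_1}$ satisfies, for all $f,g\in\mathcal X$ and almost all $\theta\in J$,
$$|D(\theta,f)-D(\theta,g)|\le L\,\Delta_{\prec v}(\theta;f,g)\quad\mathbb P_i\text{-almost surely.}$$

Both properties persist when $\alpha$ is decreased. The second places no restriction on how concentrated the noise is. We control ordered comparisons by the following lemma. In its application, $m_{e,e'}$ is the rate of travellers who choose $e$ under one flow and $e'$ under another, and $x_e$ is the difference of the two travel times on $e$.

**Lemma 3.2.** Let $e,e'$ range over a non-empty finite set with weights $\nu_e>0$, and put $N=\sum_e\nu_e$ and $\underline\nu=\min_e\nu_e$. Let $\eta>0$. On $[T,\theta]$, let $x_e$ be absolutely continuous with $x_e(T)=0$, and let $m_{e,e'},\beta\ge0$ be integrable. Suppose that, almost everywhere,

1. $\nu_ex_e'\le\sum_{e'}(m_{e,e'}-m_{e',e})$ whenever $x_e>0$, and
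2. the sum of $m_{e,e'}$ over all pairs with $x_e-x_{e'}>\eta$ is at most $\beta$.

Then $x_e\le\big(2N\eta+\int_T^\theta\beta\,d\lambda\big)/\underline\nu$ on $[T,\theta]$ for every $e$.

*Proof.* Put $\psi(y)=\eta\,y(2N-y)/\underline\nu$ and $\nu(A)=\sum_{e\in A}\nu_e$. Taking the maximum over all subsets $A$, define
$$\Psi(s)=\max_A\Big(\sum_{e\in A}\nu_ex_e(s)-\psi(\nu(A))\Big).$$
This function is absolutely continuous and $\Psi(T)=0$. For almost all $s$, its derivative equals that of any term attaining the maximum. Fix such an $s$ and a maximiser $A$, and put $\mu=2\eta(N-\nu(A))/\underline\nu\ge0$.

Removing $e\in A$ or adding $e'\notin A$ does not increase the term. Hence
$$x_e\ge\frac{\psi(\nu(A))-\psi(\nu(A)-\nu_e)}{\nu_e}\ge\mu+\eta,\qquad x_{e'}\le\frac{\psi(\nu(A)+\nu_{e'})-\psi(\nu(A))}{\nu_{e'}}\le\mu-\eta.$$
So the first assumption applies to every $e\in A$, and the second covers every pair with $e\in A$ and $e'\notin A$. The contributions of pairs within $A$ cancel, which gives
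$$\Psi'(s)\le\sum_{e\in A,\,e'\notin A}m_{e,e'}(s)\le\beta(s).$$
Thus $\Psi\le\int_T^\theta\beta\,d\lambda$. Now take $A=\{e\}$ and use $\psi(\nu_e)\le2N\eta\,\nu_e/\underline\nu$. ∎

We can now state our main result.

**Theorem 3.3.** Let $\Phi$ be locally bounded and uniformly strictly causal, and let the predictors be causal and tie-free. If the feedback condition holds, then there is exactly one SPE.

*Proof.* Fix an SPE $h$ until $T<\infty$ and the data of Definition 3.1. We first record a continuity estimate for the splits.

**Claim 3.4.** For $f,g\in\mathcal X$ and almost all $\theta\in J$, with $\Delta=\Delta(\theta;f,g)$,
$$|r_{e,i}(f)(\theta)-r_{e,i}(g)(\theta)|\le\sum_{p,q}\Big[\omega(\Delta)+\mathbb P_i\big(|Z_{p,q}(\theta,f)|\le(L+2)\Delta\big)\Big].$$
The sum runs over the comparisons $(i,p,q)$ at the tail of $e$.

*Proof.* The left side is at most the sum of the probabilities of the switching events. Soft comparisons give the first term. For an ordered comparison, (4) gives $|Z_{p,q}(\theta,f)|\le|Z_{p,q}(\theta,f)-Z_{p,q}(\theta,g)|\le(L+2)\Delta$ almost surely on the switching event. ∎

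For $\gamma>0$, call $f\in\mathcal X$ a *$\gamma$-solution* if there is a step function $\theta\mapsto f^\theta\in\mathcal X$, with finitely many steps, such that for almost all $\theta\in J$
$$\Delta(\theta;f,f^\theta)\le\gamma,\qquad f^+_{e,i}(\theta)=r_{e,i}(f^\theta)(\theta)\,b_{v,i}(\theta)\quad\text{for all }v,\ i,\ e\in\delta^+(v).$$

**Claim 3.5.** The supremum of $\Delta(T+\alpha;f,g)$ over all pairs of $\gamma$-solutions tends to $0$ as $\gamma\downarrow0$.

*Proof.* Let $f,g$ be $\gamma$-solutions, and omit them from the notation $\Delta_v(\theta;f,g)$. The letter $K$ denotes constants that are independent of $f,g,\gamma$ and $\theta$. Let $n$ be the total number of comparisons and put
$$\beta(s)=n\,b(s)\,\omega(\Delta(s)+2\gamma).$$
Fix a node $v$ with outgoing edges. For $e,e'\in\delta^+(v)$, sum over the comparisons at $v$ to define
$$m_{e,e'}(s)=\sum_{(i,p,q):\,p_1=e,\,q_1=e'}b_{v,i}(s)\,\mathbb P_i\big(\mathcal S_{p,q}(s;f^s,g^s)\big).$$
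Optimal paths are almost surely unique, so
$$f_e^+-g_e^+=\sum_{e'}(m_{e,e'}-m_{e',e}).\tag{5}$$
The same identity holds for each commodity separately. Since $\Delta(s;f^s,g^s)\le\Delta(s)+2\gamma$, the soft comparisons contribute at most $\beta(s)$ to $\sum_{e,e'}m_{e,e'}(s)$.

If $v\notin W$, all comparisons at $v$ are soft, and therefore $\Delta_v(\theta)\le2\int_T^\theta\beta\,d\lambda$.

If $v\in W$, fix $\theta\in J$ and put
$$x_e(s)=c_e(s,f)-c_e(s,g),\qquad \eta=L\Delta_{\prec v}(\theta)+(2L+4)\gamma.$$
By (2) and (5), the first assumption of Lemma 3.2 holds. For almost all $s\le\theta$ at which the switching event of an ordered comparison has positive probability, (4) gives
$$\big[c_{p_1}(s,f^s)-c_{p_1}(s,g^s)\big]-\big[c_{q_1}(s,f^s)-c_{q_1}(s,g^s)\big]\le L\big(\Delta_{\prec v}(\theta)+2\gamma\big).$$
The brackets differ from $x_{p_1}(s)$ and $x_{q_1}(s)$ by at most $2\gamma$ each. Hence $x_{p_1}(s)-x_{q_1}(s)\le\eta$. Only soft comparisons therefore contribute to pairs with $x_e-x_{e'}>\eta$, and the second assumption holds too.

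We apply the lemma, and then apply it again with $f$ and $g$ exchanged. For every node, whether in $W$ or not, we obtain
$$\Delta_v(\theta)\le K\Big(\Delta_{\prec v}(\theta)+\gamma+\int_T^\theta\beta\,d\lambda\Big).$$
Induction along $\prec$ removes the first term at the price of a larger constant:
$$\Delta(\theta)+2\gamma\le U(\theta):=K\Big(\gamma+\int_T^\theta b\,\omega(\Delta+2\gamma)\,d\lambda\Big).$$
Thus $U'\le Kb\,\omega(U)$, and so
$$\int_{K\gamma}^{U(T+\alpha)}\frac{dx}{\omega(x)}\le K\int_Jb\,d\lambda.$$
As $\omega$ is an Osgood modulus, $U(T+\alpha)$ tends to $0$ with $\gamma$, uniformly in $f$ and $g$. ∎

*Uniqueness.* Let $f,g$ be SPE until $T'$, and suppose that the largest time $T$ until which they coincide is less than $T'$. Choose a window as in Definition 3.1 with $T+\alpha\le T'$. By causality, the truncations of $f$ and $g$ at $T+\alpha$ are $\gamma$-solutions for every $\gamma>0$. Claim 3.5 gives $\Delta=0$. By Claim 3.4 and the absence of ties, their splits agree on $J$. By (3), so do their inflows, which contradicts the choice of $T$.

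*Extension.* We show that $h$ extends to an SPE until $T+\alpha$. Divide $J$ into $k$ intervals of equal length and define $f^k\in\mathcal X$ interval by interval. For $\theta$ in an interval, let $f^{k,\theta}$ be the flow constructed so far, truncated at the start of that interval, and set
$$f^{k,+}_{e,i}(\theta)=r_{e,i}(f^{k,\theta})(\theta)\,b_{v,i}(\theta).$$
By (1), $\Delta(\theta;f^k,f^{k,\theta})$ is at most a constant times the integral of $b$ over one interval. So $f^k$ is a $\gamma_k$-solution with $\gamma_k\to0$.

The inflows are dominated by $b$ on $J$. Along a subsequence, they therefore converge weakly in $L^{\bar p}(J)$ to the inflows of some $f\in\mathcal X$, and their primitives converge uniformly. By (1), $\Delta_v(T+\alpha;f^k,f)\to0$ for $v\in W$. For $v\notin W$, Claim 3.5 shows that the inflows on $\delta^+(v)$ are Cauchy in $L^1(J)$, so the same conclusion holds.

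Hence $\Delta(\theta;f,f^{k,\theta})\to0$ for almost all $\theta$. We apply Claim 3.4 to $f$ and each of the countably many flows $f^{k,\theta}$. As there are no ties, $f^{k,+}_{e,i}\to r_{e,i}(f)\,b_{v,i}$ almost everywhere on $J$. By dominated convergence, this limit equals the weak limit $f^+_{e,i}$. So (3) holds on $J$, and by causality it still holds on $[0,T)$.

*Existence.* Every flow is an SPE until $0$. Let $T^*$ be the supremum of the horizons for which an SPE exists. By uniqueness, these equilibria fit together to inflow rates on $[0,T^*)$. If $T^*<\infty$, local boundedness and (3) bound their $L^{\bar p}$-norms uniformly. Their extension by zero therefore defines a flow, which is an SPE until $T^*$ by causality. The previous step extends it beyond $T^*$, a contradiction. So $T^*=\infty$, and by causality the combined flow is an SPE. ∎

**Remark 3.6.** In a queueing network with tie-free errors, every stochastic IDE until a finite time extends to one until $\infty$, even without the feedback condition. Take $W=V$ and $\alpha=c_{\min}$. The extension step then does not use Claim 3.5. By (4), Claim 3.4 holds with the summands $\mathbb P_i(|Z_{p,q}(\theta,f)|\le|E|\Delta)$. So the step applies and can be repeated with the same $\alpha$.

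## 4. Applications

We verify the feedback condition first for general predictors and then for instantaneous ones. A separate argument handles edges with zero free-flow time.

### 4.1. General Predictors

**Corollary 4.1.** Let $\Phi$ be locally bounded and uniformly strictly causal. Suppose that for each finite horizon there are random variables $\Lambda_i\ge0$ and an Osgood modulus $\omega_0$ with the following property. For all flows $f,g$, all distinct $p,q\in\mathcal P_{v,i}$ and almost all $\theta$ up to the horizon,
$$|\hat C_p(\theta,f)-\hat C_p(\theta,g)|\le\Lambda_i\|\mathbf 1_{[0,\theta]}(f-g)\|_1\quad\mathbb P_i\text{-almost surely},$$
$$\mathbb P_i(|Z_{p,q}(\theta,f)|\le x)\le\omega_0(x)\quad\text{for all }x\ge0.$$
Then there is exactly one SPE in each of the following cases:

- (a) every $\Lambda_i$ is bounded;
- (b) $\omega_0$ is linear, and $\mathbb E_i\exp(\kappa\Lambda_i)<\infty$ for some $\kappa>0$ and all $i$.

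*Proof.* The two inequalities make the predictors causal and tie-free. Take any window and $W=\emptyset$. Flows in the window have equal outflows until $T+\alpha$, so $\|\mathbf 1_{[0,\theta]}(f-g)\|_1\le\Delta$. By (4), a switching event implies $|Z_{p,q}(\theta,f)|\le2\Lambda_i\Delta$. For any $R>0$, its probability is therefore at most
$$\omega_0(2R\Delta)+\mathbb P_i(\Lambda_i>R).$$
In case (a), let $R$ be an upper bound for all $\Lambda_i$. In case (b), the probability is zero if $\Delta=0$. Otherwise take $R=\kappa^{-1}\log(\mathrm e+1/\Delta)$, so that Markov's inequality gives the bound $O(\Delta\log(\mathrm e+1/\Delta))$. In both cases all comparisons are soft. ∎

Case (a) contains [GHM24, Theorem 5.14(iii)]. To see this, apply the Lipschitz bound assumed there to $\mathbf 1_{[0,\theta']}f$ and $\mathbf 1_{[0,\theta']}g$ for rational $\theta'$, use causality, and let $\theta'\downarrow\theta$. A density bound $B$ gives $\omega_0(x)=2Bx$.

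**Example 4.2.** In the spirit of the probit model of [DS77], let the variance of an error grow with the travel time. In a queueing network, take
$$\hat C_p=\sum_{e\in p}\big(c_e+\sqrt{c_e}\,N_e\big)$$
with independent standard normal variables $N_e$. These predictors have no common Lipschitz constant, so the theorem of [GHM24] does not apply. Since $c_e\ge c_{\min}$, we may take for $\Lambda_i$ a multiple of $1+\sum_e|N_e|$. Also, $Z_{p,q}$ is normal with variance at least $c_{\min}$. Case (b) gives a unique SPE.

### 4.2. Stochastic IDE

**Theorem 4.3.** In a queueing network with tie-free errors, there is exactly one stochastic IDE if any one of the following holds.

- (i) The graph is acyclic.
- (ii) All commodities have the same destination, and there is a constant $\bar\varepsilon<c_{\min}$ with $\sum_e|\varepsilon_{e,i}|\le\bar\varepsilon$ almost surely for all $i$.
- (iii) There is an Osgood modulus $\omega_0$ such that $\sup_y\mathbb P_i(|\varepsilon_i(p)-\varepsilon_i(q)-y|\le x)\le\omega_0(x)$ for all $x\ge0$ and all comparisons whose paths differ in at least three edges.
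- (iv) For each $i$ the errors are independent, and there is a constant $C$ such that $\mathbb P_i(\varepsilon_{e,i}\in A)\le C\lambda(A)^{1/3}$ for all $e$, $i$ and Borel sets $A$.

The bound in (iv) says that the densities lie in weak $L^{3/2}$. By Hölder's inequality, it holds for densities in $L^{3/2}$.

*Proof.* We verify the feedback condition with $W=V$ and $L=|E|$.

(i) Choose $\prec$ so that $w\prec v$ for every edge $vw$. The remainder $D$ of a comparison at $v$ depends on the flow only through edges whose tails precede $v$. So all comparisons are ordered.

(ii) Let $h$ be a stochastic IDE until $T$. Measure lengths by $c_e(T,h)$, let $\ell_v$ be the distance from $v$ to the destination, and order the nodes by non-decreasing $\ell_v$. Since $|z_e'|\le b+\nu_e$, we can choose a window on which
$$\sum_e|c_e(\theta,f)-c_e(T,h)|<c_{\min}-\bar\varepsilon.$$
The perceived edge costs then differ from the lengths by less than $c_{\min}$ in total. Almost surely, an optimal path from $v$ thus has length less than $\ell_v+c_{\min}$. Every later node $w$ on such a path satisfies $\ell_w<\ell_v$. Comparisons between two such paths are therefore ordered. All other comparisons have switching probability zero and are soft.

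(iii) If the paths of a comparison differ in only two edges, these edges are $p_1$ and $q_1$. Then $D$ does not depend on the flow, and the comparison is ordered for any $\prec$. For every other comparison, switching implies $|Z_{p,q}(\theta,f)|\le|E|\Delta$ by (4). This has probability at most $\omega_0(|E|\Delta)$, so the comparison is soft.

(iv) We deduce (iii). By conditioning on the remaining errors, it suffices to treat a sum $X_1+X_2+X_3$ of three independent errors with signs. Let $\varphi_j$ be the density of $X_j$, and let $N_j$ be the least integer $k\ge0$ with $\varphi_j(X_j)\le4^k$.

For $k\ge1$, the set $\{\varphi_j>4^{k-1}\}$ has probability $P=\mathbb P(N_j\ge k)$ and Lebesgue measure at most $4^{1-k}P$. Hence $P\le C(4^{1-k}P)^{1/3}$. So there is a constant $C_1$ with $\mathbb P(N_j\ge k)\le C_12^{-k}$ for all $k\ge0$.

Let $A$ be an interval of length $2x$. Conditioning on $X_2$ and $X_3$ gives
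$$\mathbb P\big(X_1+X_2+X_3\in A,\ N_1=k\le\min\{N_2,N_3\}\big)\le C_1^24^{-k}\min\{2x\,4^k,\ C_12^{-k}\}=C_1^2\min\{2x,\ C_18^{-k}\}.$$
Summing over $k$ and over the index with the smallest $N_j$ gives the bound $O(x\log(\mathrm e+1/x))$. ∎

### 4.3. Edges with Zero Free-Flow Time

A Vickrey edge with $c_e^0=0$ is not strictly causal. Stochastic IDE still exist in networks of Vickrey edges with $c_e^0\ge0$ [GHM24, Section 4.1.1 and Corollary 5.15(ii)], but the uniqueness statement there does not cover this case.

**Proposition 4.4.** Let all edges be Vickrey edges with $c_e^0\ge0$, and suppose that those with $c_e^0=0$ form no directed cycle. If $\varepsilon_i(p)-\varepsilon_i(q)$ has a bounded density for all $v$, $i$ and distinct $p,q\in\mathcal P_{v,i}$, then there is at most one stochastic IDE.

*Proof.* By (4), each split is a Lipschitz function of the vector of current travel times. In particular, it is locally absolutely continuous in time. Let $f,g$ be stochastic IDE that coincide until $T$. Choose $\alpha>0$ smaller than every positive free-flow time. It suffices to show that $f$ and $g$ coincide until $T+\alpha$.

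Denote primitives by capital letters. For $\theta\le T+\alpha$, put
$$A_e(\theta)=\max_i\max_{s\le\theta}|F^+_{e,i}(s)-G^+_{e,i}(s)|,\qquad A=\max_eA_e.$$
On edges with $c_e^0>0$, the outflows agree until $T+\alpha$. If $c_e^0=0$, choose $\xi,\xi'\le\theta$ with $F_e^+(\xi)=F_e^+(\theta)-z_e(\theta,f)$ and $G_e^+(\xi')=G_e^+(\theta)-z_e(\theta,g)$. The queue is first-in-first-out, so $F^-_{e,i}(\theta)=F^+_{e,i}(\xi)$ and $G^-_{e,i}(\theta)=G^+_{e,i}(\xi')$. With (1), this gives
$$|F^-_{e,i}(\theta)-G^-_{e,i}(\theta)|\le A_e(\theta)+|G_e^+(\xi)-G_e^+(\xi')|\le(1+4|I|)A_e(\theta).$$
For $e\in\delta^+(v)$, write
$$f^+_{e,i}-g^+_{e,i}=\big(r_{e,i}(f)-r_{e,i}(g)\big)b_{v,i}(f)+r_{e,i}(g)\big(b_{v,i}(f)-b_{v,i}(g)\big).$$
We integrate, using (1) for the first term and integration by parts for the second. With $b=\sum_{v,i}b_{v,i}(f)$ and a constant $K$ independent of $\theta$,
$$A_e(\theta)\le K\Big(\int_T^\theta bA\,d\lambda+\max_{e'\in\delta^-(v):\,c^0_{e'}=0}A_{e'}(\theta)\Big).$$
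Induction along a topological order of the subgraph of zero-time edges yields $A(\theta)\le K'\int_T^\theta bA\,d\lambda$. Gronwall's inequality gives $A=0$. ∎

## 5. Limits of Uniqueness

We now show that the noise condition of Theorem 4.3 is sharp, and that uniqueness for positive noise does not select a limit at zero noise. In this section all errors are i.i.d. with an even density $\varphi$, and $S_n$ denotes a sum of $n$ of them. By symmetry, changing the signs of summands does not change the law of $S_n$.

### 5.1. An Exact Criterion

Put $\chi(y)=\mathbb P(S_3\le y)-\frac12$. This function is odd, continuous and non-decreasing.

**Theorem 5.1.** Let $\varphi$ be even, non-increasing on $(0,\infty)$ and of bounded support.

- (i) If $\int_0^1dy/\chi(y)=\infty$, then every queueing network has exactly one stochastic IDE.
- (ii) Otherwise, there is a queueing network with six nodes, Vickrey edges and bounded inflow rates that has two stochastic IDE with different queue lengths.

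*Proof.* Convolutions of even densities that are non-increasing on $(0,\infty)$ again have these properties [Win38]. Hence $\chi(x)>0$ for $x>0$, and $\sup_y\mathbb P(|S_3-y|\le x)=2\chi(x)$. Adding independent summands does not increase this supremum. So (i) follows from Theorem 4.3(iii).

For (ii), we build a network in which a perturbation of the queues reinforces itself.

*The network.* Let $[-a,a]$ be the support of $\varphi$ and put $M=16(1+a)$. The nodes are $1,\dots,6$. There are seven *short* edges, each with a *bypass* edge and a number $\xi_e$:

| short edge $e$ | 12 | 23 | 34 | 36 | 45 | 51 | 61 |
|---|---|---|---|---|---|---|---|
| bypass | 14 | 26 | 35 | 31 | 41 | 52 | 62 |
| $\xi_e$ | $-8$ | $5$ | $5$ | $-6$ | $-6$ | $7$ | $7$ |

A fifteenth edge, $24$, has capacity $\frac14$. All other capacities are $1$. The *nominal length* is $M$ for short edges, $3M$ for the edge $14$ and $2M$ for the rest. Short edges have free-flow time $M-1$. On all other edges, the free-flow time is the nominal length.

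Each short edge $e$ has two commodities starting at its tail. Its *filler* travels to the head of $e$, and its *chooser* travels to the head of the bypass. One further commodity travels from $2$ to $4$. The nominally shortest paths are as follows:

- for a filler, the edge $e$ alone;
- for the chooser of $e\ne12$, its bypass and the path $236$, $345$, $361$, $451$, $512$ or $612$, respectively;
- for the chooser of $12$, the paths $14$, $124$ and $1234$;
- for the last commodity, the paths $24$ and $234$.

All other paths are nominally longer by at least $M>15(1+a)$. They are never chosen while all travel times are within $1$ of the nominal lengths, as will be the case below. No flow leaves any edge before time $2$.

During $[0,1)$, only the fillers enter, each at rate $2$. At time $1$, every short edge has a queue of length $1$ and all travel times are nominal. From now on we write time as $1+s$.

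*The perturbation.* Put $\kappa=\mathbb P(S_2>a)\in(0,\frac12]$ and $k=\kappa/10$. Since the integral converges, the equation $\int_0^{y(s)}dx/\chi(x)=ks$ defines a function with
$$y(0)=0,\qquad y'=k\chi(y),\qquad y(s)>0\ \text{ for }s>0.$$
Choose $\tau\in(0,1]$ with $10y(\tau)\le1$. By Peano's theorem, the equation $X'=2\chi(10y-X)$ with $X(0)=0$ has a solution on $[0,\tau]$. Wherever $X>10y$ we have $X'\le0$, and wherever $X<9y$ we have $X'\ge2\chi(y)\ge9y'$. Hence
$$9y\le X\le10y.$$

We consider two evolutions of the travel times on $[1,1+\tau]$. In evolution A they stay nominal. In evolution B they exceed the nominal lengths by $\xi_ey$ on short edges and by $X$ on the edge $24$, and they stay nominal on the bypasses.

For $e\ne12$, the two values of $\xi$ on the chooser's two-edge path add up to $-\operatorname{sgn}\xi_e$. So this chooser takes $e$ with probability $\frac12$ under A and $\frac12+\operatorname{sgn}(\xi_e)\chi(y)$ under B. The commodity from $2$ to $4$ takes the edge $24$ with probability $\frac12$ under A and $\frac12+\chi(10y-X)$ under B.

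Let $\pi_0$ and $\pi(s)$ be the probabilities that the chooser of $12$ takes this edge under A and B. Under B, the paths $124$ and $1234$ are lengthened by $X-8y\ge y$ and by $2y$. Therefore
$$\pi_0-\pi\ge\mathbb P\big(-y\le\varepsilon_{12}+\varepsilon_{24}-\varepsilon_{14}<0,\ \ \varepsilon_{23}+\varepsilon_{34}>a\big)=\kappa\chi(y).$$

*The inflow rates.* For $s\in(0,\tau]$, the commodity from $2$ to $4$ enters at rate $\frac12$. The choosers enter at the rates
$$d_{12}=\frac{8k\chi(y)}{\pi_0-\pi},\qquad d_{23}=5k+\frac{\chi(10y-X)}{2\chi(y)},\qquad d_e=|\xi_e|k\ \text{ otherwise.}$$
By the bounds above, all these rates lie in $[0,1]$, so no queue forms on a bypass. The fillers enter at the non-negative rates $1-\pi_0d_{12}$ for $e=12$, $\frac34-\frac12d_{23}$ for $e=23$, and $1-\frac12d_e$ otherwise. All network inflows stop at time $1+\tau$.

With the choices induced by A, each short edge and the edge $24$ receive exactly their capacity. These inflows reproduce A.

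With the choices induced by B, each short edge receives $1+\xi_ek\chi(y)=1+\xi_ey'$. For $e=23$, this uses $d_{23}\chi(y)-\frac12\chi(10y-X)=5k\chi(y)$. The queue of a short edge is thus $1+\xi_ey>0$. The edge $24$ receives $\frac14+\frac14X'\ge\frac14$, so its waiting time is $X$. These inflows reproduce B.

Both flows are therefore stochastic IDE until $1+\tau$. By Remark 3.6, both extend to $\infty$. ∎

**Example 5.2.** For $\mu\ge0$, let $\varphi(x)$ be proportional to $|x|^{-2/3}\log^\mu(1/|x|)$ on $(-1,1)$ and zero elsewhere. For $\mu=0$, Theorem 4.3(iv) gives uniqueness in every queueing network.

Let $\mu>0$ and $x\in(0,1)$. To bound the density of $\varepsilon_1+\varepsilon_2-\varepsilon_3$ at $x$, restrict the convolution integral to $\varepsilon_1,\varepsilon_2>0$ with sum $t\in(x,1)$. All three arguments of $\varphi$ then lie in $(0,t)$. So the density is at least
$$\int_x^1t\,\varphi(t)^3\,dt=c\log^{1+3\mu}(1/x)$$
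for some $c>0$. Hence $\chi(y)\ge c\,y\log^{1+3\mu}(1/y)$, and Theorem 5.1(ii) applies. This density lies in $L^s$ for every $s\in[1,\frac32)$. So the exponent in Theorem 4.3(iv) cannot be lowered, and any positive power of a logarithm already crosses the threshold.

### 5.2. Vanishing Noise

Our second construction makes three cost differences spiral outwards. We first isolate the dynamics.

**Lemma 5.3.** Let $Y=(Y_j)_{j\in\mathbb Z_3}$ be continuously differentiable on $[0,\infty)$ with $|Y_j'|\le1$. Suppose that, for both signs and all $j$,
$$\pm Y_{j+1}(t)\ge1\quad\Longrightarrow\quad\pm Y_j'(t)\le-0.8.$$
If $Y_0(0)\le-200$ and $|Y_1(0)|,|Y_2(0)|\le1$, then $Y(t)/t$ has no limit as $t\to\infty$.

*Proof.* Suppose that a limit exists. If its entry $j+1$ is non-zero, then its entry $j$ is non-zero and has the opposite sign. This is impossible around a cycle of length three. It remains to exclude the limit $0$.

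Put $U_n=(-1)^{n+1}Y_{-n}$ for $n\ge0$. Then $U_{n+3}=-U_n$, and $U_n\ge1$ implies $U_{n+1}'\ge0.8$. We construct times $0=s_0<s_1<\dots$ with
$$U_n(s_n)\ge101,\qquad U_{n+1}(s_n)\ge-1,\qquad U_{n+2}(s_n)\ge-1.\tag{6}$$
This holds for $n=0$. Given $s_n$, let $s_{n+1}=s_n+\tau_n$ be the first later time at which $U_n=1$. Then $\tau_n\ge U_n(s_n)-1\ge100$.

Until that time, $U_{n+1}$ increases at rate at least $0.8$, so it is at least $1$ from time $s_n+2.5$ on. For $2.5\le t\le\tau_n$ it follows that
$$U_{n+2}(s_n+t)\ge-3.5+0.8(t-2.5)=0.8t-5.5.$$
For $t\ge9$ this forces $U_n'=-U_{n+3}'\le-0.8$. So $\tau_n$ is finite, and
$$U_{n+1}(s_{n+1})\ge U_{n+1}(s_n)+0.8\tau_n,\qquad U_{n+2}(s_{n+1})\ge0.8\tau_n-5.5\ge74,\qquad U_{n+3}(s_{n+1})=-1.$$
The first quantity exceeds $101$. For $n=0$ this follows from $\tau_0\ge199$, and for $n\ge1$ from $U_{n+1}(s_n)\ge74$. Thus (6) holds for $n+1$.

Finally, $\Sigma_n=U_n(s_n)+U_{n+1}(s_n)$ satisfies
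$$\Sigma_{n+1}\ge U_{n+1}(s_n)+1.6\tau_n-5.5\ge\Sigma_n+0.6\tau_n-6.5\ge\Sigma_n+\tau_n/2.$$
So $\Sigma_n\ge s_n/2$ with $s_n\to\infty$, and $Y(t)/t$ does not tend to $0$. ∎

**Theorem 5.4.** Let $\varphi$ be a bounded even density with bounded support. Then there is a multi-commodity queueing network with Vickrey edges of unit capacity and constant inflow rates that has the following property. If $f^\sigma$ is its unique stochastic IDE for the errors $\sigma\varepsilon_{e,i}$, then for every $\theta\in(0,\frac1{200}]$ the vector of queue lengths $z(\theta,f^\sigma)$ has no limit as $\sigma\downarrow0$. In particular, the edge inflows do not converge weakly on any interval $[0,\theta]$ with $\theta>0$.

*Proof.* Uniqueness of $f^\sigma$ follows from Theorem 4.3(iv). After rescaling $\sigma$, we may assume $|\varepsilon_{e,i}|\le a:=1/21$. An integer $n\ge2$ and a number $\gamma\in(0,\frac12]$ will be fixed below.

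*The network.* Free-flow times are $1$ unless stated otherwise. For each $j\in\mathbb Z_3$, take:

- a directed path $v_{j,1},w_{j,1},v_{j,2},\dots,v_{j,9},w_{j,9}$, whose edges $v_{j,l}w_{j,l}$ we call *bottlenecks*;
- a node $x_j$, and edges $v_{j,l}x_j$ and $w_{j,l}v_{j+1,1}$ for $l=1,\dots,9$;
- a *reference edge* $x_jw_{j+1,9}$ with free-flow time $18$.

Add a node $t^*$, an edge $w_{1,9}t^*$, and a new path of $n$ edges from $x_0$ to $t^*$. This path has total free-flow time $19$, of which its first edge takes $1$. An edge $t^*v_{0,1}$ with free-flow time $20$ makes the graph strongly connected.

Each bottleneck and each reference edge has a filler commodity from its tail to its head, with rate $2-\gamma$ and $11$, respectively. A filler's only shortest free-flow path is its edge.

Commodity $j$ enters at each $v_{j,l}$ with rate $2\gamma$ and travels to $w_{j+1,9}$. It can arrive only by the reference edge or by traversing the whole path of index $j+1$. So it has exactly two shortest free-flow paths, both of length $19$. One has two edges and passes through $x_j$. The other has 19 edges and contains the bottleneck $v_{j,l}w_{j,l}$ and all nine bottlenecks of index $j+1$.

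A last commodity travels from $x_0$ to $t^*$ with rate $1$. It chooses between the new path and the two-edge path through $w_{1,9}$, both of length $19$. Its purpose is to start the spiral.

*Scaling.* Put $H(x)=2\,\mathbb P(S_{21}\le x)-1$, so that $H(x)=\operatorname{sgn}x$ for $|x|\ge1$. Let $(Q_j,R_j)_j$ be the solution on $[0,\infty)$, with initial value $0$, of the Lipschitz system
$$Q_j'=1-\gamma H(Y_j),\qquad R_j'=10+\mathbf 1_{j=0}\,\mathbb P(S_{n+2}>R_0),\qquad Y_j:=Q_j+9Q_{j+1}-R_j.$$
Let $\sigma a|E|\le\frac12$. We claim that, for $\theta\le\frac1{200}$, the queues of $f^\sigma$ are $\sigma Q_j(\theta/\sigma)$ on the bottlenecks of index $j$, $\sigma R_j(\theta/\sigma)$ on the reference edge leaving $x_j$, and zero elsewhere.

These queues add up to at most $(27\cdot2+3\cdot11)\theta<\frac12$. Every path that is not a shortest free-flow path is longer by at least $1$, so it is never chosen. Also, no flow leaves its first edge before time $1$. Commodity $j$ takes its bottleneck with probability $\frac12(1-H(Y_j(\theta/\sigma)))$. The last commodity takes the reference edge with probability $\mathbb P(S_{n+2}>R_0(\theta/\sigma))$. The resulting inflow rates are $1+Q_j'$ on bottlenecks, $1+R_j'$ on reference edges and at most $1$ elsewhere. They reproduce the stated queues, so the claim follows from uniqueness.

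If the queues at time $\theta$ converged as $\sigma\downarrow0$, then so would $\sigma Y(\theta/\sigma)$. It therefore suffices to show that $Y(t)/t$ has no limit.

*Choice of parameters.* The function $R_0$ does not depend on $\gamma$, and $10\le R_0'\le11$. So $\mathbb P(S_{n+2}>R_0(t))$ vanishes after $\bar t=(n+2)a/10$, and
$$\kappa:=\int_0^{\bar t}\mathbb P(S_{n+2}>R_0(t))\,dt\ge\tfrac1{11}\,\mathbb E\max\{S_{n+2},0\}.$$
By the central limit theorem, we can fix $n$ with $\kappa\ge201$. Then fix $\gamma$ with $10\gamma\bar t\le1$. Since
$$Y_j'=-\gamma\big(H(Y_j)+9H(Y_{j+1})\big)-\mathbf 1_{j=0}\,\mathbb P(S_{n+2}>R_0),$$
we get $Y_0(\bar t)\le-200$ and $|Y_1(\bar t)|,|Y_2(\bar t)|\le1$. Lemma 5.3 applies to $t\mapsto Y(\bar t+t/(10\gamma))$, so $Y(t)/t$ has no limit.

Finally, the edge inflows are uniformly bounded. Their weak convergence would imply uniform convergence of their primitives and, by (1), convergence of the queues. ∎

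## 6. Conclusion

Bounded densities are not needed for uniqueness of stochastic prediction equilibria. The queues at a single node are stable whatever the noise, and regularity matters only for feedback between nodes. For stochastic IDE in queueing networks, this gives uniqueness for all tie-free errors on acyclic graphs. For independent errors on general graphs, it gives the sharp integrability exponent $3/2$. With several commodities, the unique equilibria need not converge as the noise disappears.

**Open Questions.** Both counterexamples use several destinations and directed cycles. We do not know whether the bound on the noise in Theorem 4.3(ii) can be dropped for independent errors. It is also open whether the vanishing-noise limit exists for a single destination, constant inflow rates and uniform errors. Finally, Proposition 4.4 leaves out cycles of zero free-flow time.

## Appendix A. Comments on [GHM24, Theorem 3.21]

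In [GHM24], uniqueness of SPE is derived from Theorem 3.21. For Vickrey edges with positive free-flow times and bounded inflows, that theorem asserts uniqueness for every causal single-valued routing operator that is Lipschitz from $L^1$ to $L^1$. This hypothesis is too weak.

Take two parallel edges $e_1,e_2$ from a source to a destination, with network inflow rate $1$, and put
$$r_{e_1}(f)=\min\{1,f^+_{e_1}\},\qquad r_{e_2}(f)=1-r_{e_1}(f).$$
This operator is causal and $1$-Lipschitz in $L^1$, but every measurable division of the inflow satisfies (3). In the proof given there, passing from the $L^{\bar p}$-norm to the $L^1$-norm introduces an exponent $1/\bar p$, so the resulting estimate is of Hölder type and gives no contraction.

The statement on SPE, [GHM24, Theorem 5.14(iii)], remains true. Its hypotheses control the splits pointwise in time, and Corollary 4.1 proves it independently.
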